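# Bayesian Re-Identification in the Shuffle Model with Arbitrary User Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffle model, $n$ users draw messages independently from known distributions $P_1,\dots,P_n$, and an adversary sees the messages in random order. Su, Cheng and Wang computed the optimal probability $\beta_n(P,Q)$ of locating a target's message when the target uses $P$ and everyone else uses $Q$. For general distributions the posterior is a ratio of permanents, and their upper bounds require a component shared by all other users.

We determine the average re-identification risk of every population up to a universal constant. Averaged over targets, the optimal success probability is within a constant factor of the average of $\beta_n(P_t,Q_t)$, where $Q_t$ is the mean distribution of the users other than $t$. The averaging cannot be removed.

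We also solve the reverse problem of naming the sender of each message. An optimal adversary who sees the whole batch is at most 35 times as accurate as one who examines each message in isolation. Both results follow from a comparison of the full posterior with the single-message posterior. It needs no assumption on the distributions, the message space or $n$.

## I. Introduction

A shuffler collects one message from each user and releases the messages in uniformly random order. This primitive underlies protocols in cryptography [2] and differential privacy [3], [4]. Su, Cheng and Wang [1] asked how much anonymity it provides: if user $t$ draws a message from a known distribution $P_t$, how likely is an optimal adversary to find that message after shuffling?

They answered the question exactly in the *basic setting*, where all users except the target have the same distribution. In the *general setting* they obtained upper bounds by keeping only a component common to the other users. These bounds are asymptotically tight for worst-case inputs to a pure locally private randomizer. For a given population they can be vacuous, since every user may overlap with many others while no message is possible for all of them.

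The general setting is hard because the adversary can reason by elimination. Attributing one message removes a suspect from every other message, which may expose a second message, and so on. Even knowing that a group has used up its messages clears all its members. One might expect such cascades to destroy the anonymity that each message appears to have by itself.

We prove that they gain at most a constant factor. Let $\bar\beta$ be the optimal success probability against a uniformly chosen target, and let $Q_t=\frac1{n-1}\sum_{s\ne t}P_s$. For all $P_1,\dots,P_n$,
$$
\frac1{3n}\sum_{t}\beta_n(P_t,Q_t)\ \le\ \bar\beta\ \le\ \frac{700}{n}\sum_{t}\beta_n(P_t,Q_t).
$$
Thus the formula of [1] for the basic setting gives the order of the risk in the general setting.

Next, let $\gamma$ be the largest expected fraction of messages whose senders an adversary can name. We prove
$$
\frac Vn\ \le\ \gamma\ \le\ \frac{35V}{n},\qquad V=\sum_y\max_t P_t(y).
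$$
Carey et al. [7] showed that $V/n$ is the optimal accuracy on a single message and that the batch can improve on it. To our knowledge, no constant bound on this improvement was known.

The proof measures how much the other messages reveal about the sender of a given one. We add about $V$ dummy users who sample from the normalized *upper envelope* $\max_tP_t/V$, the counterpart of the lower envelope used in the blanket decomposition [5]. As in the clone decomposition [6], a dummy imitates any given user with probability $1/V$, so it can fill the gap that reveals who is missing from the rest of the batch. We show that the dummies remove at least half of the information. A separate computation shows that they remove only $O(V)$ nats. Hence there were only $O(V)$ nats to begin with. For $\bar\beta$ we use a dual argument that adds suspects who send nothing.

**The contributions of this paper are as follows:**

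- We show that the posterior given the whole batch is close to the posterior given one message, with an error of the order of the risk itself (Theorem 1).
- We characterize $\bar\beta$ and $\gamma$ up to universal constants and give simple attacks that attain these orders (Theorem 2).
- We derive guarantees for shuffled randomizers that need not satisfy pure differential privacy (Corollary 2).

## II. Background

### A. The basic setting and decompositions

For discrete $P$ and $Q$, it is shown in [1] that
$$
\beta_n(P,Q)=P\{y:Q(y)=0\}+\frac1n\,\mathbb E\max_{j\le n}\frac{P(X_j)}{Q(X_j)},
$$
where the $X_j$ are independent samples from $Q$. Combining this with the clone and blanket decompositions, [1] bounds every user's risk by $e^\varepsilon/n$ under an $\varepsilon$-differentially private local randomizer. The $(\varepsilon,\delta)$ case is left open there.

### B. Matching attacks and permutation mixtures

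The quantity $\gamma$ is the optimal accuracy in the *matching setting* of Carey et al. [7]. They bound $n\gamma$ by the expected number of distinct messages, which equals $n$ for continuous distributions. They also give an example with $n\gamma=\frac76V$. In anonymous communication, a similar contrast appears between per-message metrics [8] and metrics based on the permanent [9]. Joint and row-wise attacks have also been compared for Gaussian database alignment, in the regime where almost everyone is identified [10].

In statistics, the comparison of joint and coordinate-wise decisions goes back to Hannan and Robbins [11]. For bounded losses, Han and Niles-Weed [12, Corollary 1.7] bound the total difference by $O(\sqrt n)$. Their bound requires a finite $\chi^2$ diameter, and its constant is exponential in the $\chi^2$ capacity of the family. Sharper bounds for Gaussian and Poisson estimation appear in [13], [14]. In our problem the expected number of successes may be $O(1)$ and the distributions may be mutually singular, so a different kind of estimate is needed.

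## III. Problem Formulation

### A. Two re-identification attacks

Let $n\ge2$, and let $P_1,\dots,P_n$ be distributions on a measurable space $\mathbb Y$. Draw $y_t\sim P_t$ independently, draw a uniform permutation $\sigma$, and set $z_j=y_{\sigma(j)}$. The adversary knows the distributions, sees $\boldsymbol z=(z_1,\dots,z_n)$, and is computationally unbounded.

> **Game 1 (locating a user [1]).** Given a user $t$, the adversary outputs a position $j$. It wins if $\sigma(j)=t$.
>
> **Game 2 (attributing a message [7]).** Given a position $j$, the adversary outputs a user $t$. It wins if $\sigma(j)=t$.

**Definition 1.** Let $\pi(t,j)=\Pr[\sigma(j)=t\mid\boldsymbol z]$. The optimal success probabilities are
$$
\beta(t)=\mathbb E\max_j\pi(t,j),\qquad \bar\beta=\frac1n\sum_t\beta(t),\qquad \gamma=\frac1n\sum_j\mathbb E\max_t\pi(t,j).
$$

### B. Single-message quantities

Put $\mu=\sum_tP_t$ and $w_t=dP_t/d\mu$. Then $\sum_tw_t=1$ and $\int w_t\,d\mu=1$. Moreover, $w_t(z_j)=\Pr[\sigma(j)=t\mid z_j]$ is the posterior given one message. All logarithms are natural.

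**Definition 2.** Let $h_t>0$ be the unique solution of $\int(w_t-h)_+\,d\mu=h$. Define
$$
V=\int\max_tw_t\,d\mu,\qquad H=\sum_th_t,\qquad
D=\mathbb E\sum_{t,j}\Big(\sqrt{\pi(t,j)}-\sqrt{w_t(z_j)}\Big)^2 .
$$

We have $1\le V\le n$. Thresholds such as $h_t$ are familiar from prophet inequalities [15].

### C. Relation to quantitative information flow

The quantity $V$ is the multiplicative Bayes capacity of the channel $t\mapsto P_t$ [16]. Exact vulnerabilities of shuffled channels have been computed for special mechanisms such as randomized response [17]. Corollary 1 below compares the shuffled channel with the single-message channel for every bounded gain function of the sender's identity.

## IV. Connections Between the General and the Basic Setting

### A. Main results

**Theorem 1.** *For all $P_1,\dots,P_n$:*

*(a) $D\le n\,I(\sigma(1);z_2,\dots,z_n\mid z_1)\le24V$.*

*(b) $D\le620H$.*

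The proof occupies Section V. The next proposition, proved in Appendix A, relates $h_t$ to the basic setting.

**Proposition 1.** *Guessing a uniformly random position among those with $w_t(z_j)>h_t$ locates user $t$ with probability at least $h_t$. Moreover, $h_t\le\beta_n(P_t,Q_t)\le3h_t$.*

**Theorem 2.** *For all $P_1,\dots,P_n$,*
$$
H\le n\bar\beta\le700H,\qquad V\le n\gamma\le35V .
$$
*In particular, $\frac13\sum_t\beta_n(P_t,Q_t)\le n\bar\beta\le700\sum_t\beta_n(P_t,Q_t)$.*

*Proof.* The lower bounds follow from Proposition 1 and from the rule that attributes $z_j$ to a user maximizing $w_t(z_j)$.

For a random $n\times n$ matrix $X$, define
$$
\|X\|_{\rm row}^2=\mathbb E\sum_t\max_jX(t,j)^2,\qquad
\|X\|_{\rm col}^2=\mathbb E\sum_j\max_tX(t,j)^2 .
$$
Both norms are at most $(\mathbb E\sum_{t,j}X(t,j)^2)^{1/2}$. Let $W(t,j)=w_t(z_j)$, and take square roots entrywise. Then $\|\sqrt W\|_{\rm col}^2=V$ and
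$$
\|\sqrt W\|_{\rm row}^2\le\sum_t\Big(h_t+\mathbb E\sum_j(w_t(z_j)-h_t)_+\Big)=2H .
$$
The triangle inequality gives $\sqrt{n\bar\beta}\le\sqrt{2H}+\sqrt D$ and $\sqrt{n\gamma}\le\sqrt V+\sqrt D$. Now apply Theorem 1, noting that $(\sqrt2+\sqrt{620})^2<700$ and $(1+\sqrt{24})^2<35$. The last claim follows from Proposition 1. ∎

The same argument covers other goals, such as listing $k$ suspects or guessing an attribute of the sender.

**Corollary 1.** *Suppose the adversary chooses, for each message, an action $a$ from a finite set and gains $g(a,t)\in[0,1]$ if the sender is $t$. Let $\Gamma$ be the optimal expected total gain, and $\Gamma_1$ the optimum when each action depends only on its own message. Then*
$$
\sqrt{\Gamma_1}\le\sqrt\Gamma\le\sqrt{\Gamma_1}+\sqrt{\min\{24V,620H\}} .
$$

*Proof.* Use the seminorm $\big(\mathbb E\sum_j\max_a\sum_tg(a,t)X(t,j)^2\big)^{1/2}$ in the preceding proof. ∎

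### B. Tightness analysis

**The average over targets is necessary.** Let user 1 be uniform on $\{2,\dots,n\}$, and let each user $t\ge2$ always send $t$. User 1's message is one of the two equal messages, so $\beta(1)=1/2$. However, $Q_1=P_1$, so $\beta_n(P_1,Q_1)=1/n$.

**The two games have incomparable risks.** Let $n=m^2$. First split the users into $m$ groups of size $m$. Each user sends the name of their group with probability $1/m$ and a common symbol otherwise. Then $V<2$, while $h_t\ge1/(2m)$ and so $H\ge m/2$. Next, let users $1,\dots,m$ send their own indices and let all others be uniform on $\{1,\dots,m\}$. Then $V=m$, while $H\le\sum_t\sup w_t\le2$. Hence neither bound on $D$ implies the other.

**Both bounds on $D$ are attained up to constants.** Form $k\ge1$ pairs of users, as in [7]. Each paired user sends their own name or the name of the pair, with equal probabilities. All remaining users send one further symbol. Then $V\le3k/2+1$ and $H\le k+1$, while direct computation gives $D=(1-1/\sqrt2)k$.

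## V. Analysis of the Bayesian Posterior

### A. Reduction to a subsampled population

Fix measurable functions $0\le K_t\le w_t$, and put
$$
\eta_t=1-\int K_t\,d\mu,\qquad L=\sum_t\eta_t,\qquad \kappa=\sum_t\int K_t^2\,d\mu .
$$
In the *subsampled model* with rate $\rho\in[\frac12,1]$, the users act independently. User $t$ is *active* with message $y_t\in dy$ with probability $\rho K_t(y)\mu(dy)$, and is otherwise *absent*. Let $S$ be the set of active users.

The adversary's *view* $(U,Y)$ consists of a set $U$ of suspects and the shuffled list $Y$ of messages. Here $U=S$. Sections V-B and V-C introduce two variants in which $U$ is larger. Equal messages count as distinct items, and $+$ and $-$ denote insertion and deletion. Define
$$
Z(U,Y)=\sum_{\substack{f:Y\to U\\ \text{injective}}}\ \prod_{y\in Y}K_{f(y)}(y)\prod_{u\in U\setminus f(Y)}\eta_u,
\qquad
\pi_{U,Y}(t,y)=\frac{K_t(y)\,Z(U-t,Y-y)}{Z(U,Y)} .
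$$
The product of the $\eta_u$ is empty until Section V-C. In all three models, Bayes' rule shows that $\pi_{U,Y}(t,y)$ is the posterior probability that $t$ sent $y$. Its sum over $t$ is 1, and its sum over $y$ is at most 1. We measure information by the *score*
$$
A=\mathbb E\sum_{t\in S}\ell_{U,Y}(t,y_t),\qquad \ell_{U,Y}(t,y)=\log\frac{\rho\,\pi_{U,Y}(t,y)}{K_t(y)} .
$$
The logarithms below are integrable. Indeed, each partition function involved is bounded above, and is bounded below by a positive constant times a product of factors $K_t(y_t)$, and $\int K_t|\log K_t|\,d\mu<\infty$.

We often use $\log r\le r-1$ and its consequence, *Gibbs' inequality*: $\sum_ip_i\log(p_i/p_i')\ge0$ whenever $p$ is a probability vector and $p'\ge0$ has sum at most 1.

Write $\mathbb E_{-t}$ for expectation in the model with user $t$ deleted, and let $G=\mathbb E\log Z(U,Y)$. The users are independent and their laws are affine in $\rho$. Therefore, in all three models,
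$$
\frac{\partial G}{\partial\rho}=\sum_t\int K_t(x)\,\mathbb E_{-t}\log\frac{Z(U+t,Y+x)}{Z(U,Y)}\,\mu(dx)=(n-L)\log\rho-\frac A\rho. \tag{1}
$$
This is an analogue of the area theorem of coding theory [18]. The next lemma, like Radhakrishnan's proof of Brégman's theorem [19], reveals a random part of the matching.

**Lemma 1.** *The score $A(\rho)$ of the subsampled model satisfies*
$$
D\le A(1)+4L,\qquad A(1)\le3.26\int_{1/2}^1A(\rho)\frac{d\rho}\rho+1.26\,\kappa .
$$

*Proof.* Let $d(x,p)=x\log(x/p)-x+p$. For $0\le x\le1$,
$$
(\sqrt x-\sqrt p)^2\le d(x,p),\qquad x^2\le d(x,p)+2xp. \tag{2}
$$
The first inequality follows from $\log\sqrt{p/x}\le\sqrt{p/x}-1$. The second is trivial if $x\le2p$. Otherwise, put $r=x/p$. Then $x^2-2xp\le x(1-2/r)\le d(x,p)$, because $\log r+3/r\ge1+\log3>2$.

At $\rho=1$, conditioning on the view and using $\sum_tK_t\le1$ gives
$$
\mathbb E\sum_{t\in S,\,y\in Y}d\big(\pi_{S,Y}(t,y),K_t(y)\big)\le A(1). \tag{3}
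$$

*First inequality.* Obtain the model with $\rho=1$ from the original experiment by declaring $t$ active with probability $K_t(y_t)/w_t(y_t)$. Let $\tilde\pi$ be the posterior matrix when the adversary is also told the inactive positions and their senders. Since $\pi=\mathbb E[\tilde\pi\mid\boldsymbol z]$, convexity shows that replacing $\pi$ by $\tilde\pi$ can only increase $D$.

On the block of active users and active positions, $\tilde\pi$ equals $\pi_{S,Y}$. Its expected mass outside this block is $L$. To turn the matrix $w_t(z_j)$ into the matrix $K_t(z_j)$ restricted to the block, we replace $w$ by $K$, delete the inactive positions, and then delete the inactive users. Each step removes expected mass at most $L$. For the last step, the mass is at most $\sum_t\eta_t\sum_{s\ne t}\mathbb E\,w_t(y_s)\le L$. For $a\le a'$ and $c\le c'$ we have
$$
(\sqrt{a'}-\sqrt{c'})^2\le(\sqrt a-\sqrt c)^2+(a'-a)+(c'-c).
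$$
Together with (2) and (3), this gives $D\le A(1)+4L$.

*Second inequality.* Start from the view $(S,Y)$ at rate 1, and keep each active user with probability $\rho$. This produces a view $(S',Y')$ at rate $\rho$. Condition on $(S,Y)$, on $S'$, and on which message each discarded user sent. The sender of $y\in Y'$ then has law $\pi_{S',Y'}(\cdot,y)$. By Gibbs' inequality,
$$
\mathbb E\sum_{t\in S'}\log\pi_{S',Y'}(t,y_t)\ge\mathbb E\sum_{t\in S'}\log\frac{\pi_{S,Y}(t,y_t)}{\sum_{s\in S'}\pi_{S,Y}(s,y_t)} .
$$
Given the rate-1 experiment and the event $t\in S'$, the denominator has mean $\rho+(1-\rho)\pi_{S,Y}(t,y_t)$. Applying $\log r\le r-1$ to the denominator divided by $\rho$, we get
$$
A(\rho)\ge\rho A(1)-(1-\rho)\,\mathbb E\sum_{t\in S}\pi_{S,Y}(t,y_t).
$$
The last expectation equals $\mathbb E\sum_{t,y}\pi_{S,Y}(t,y)^2$. By (2) and (3), it is at most
$$
A(1)+2\,\mathbb E\sum_{t,y}\pi_{S,Y}(t,y)K_t(y)=A(1)+2\kappa .
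$$
Hence $(2\rho-1)A(1)\le A(\rho)+2(1-\rho)\kappa$. Integrating against $d\rho/\rho$ gives
$$
(1-\log2)A(1)\le\int_{1/2}^1A(\rho)\frac{d\rho}\rho+(2\log2-1)\kappa. \qquad∎
$$

We also need an elementary estimate.

**Lemma 2.** *If $X$ is a sum of independent variables $X_i\in[0,b]$, with $b>0$, then $\mathbb E[1/(b+X)]\le1/\mathbb EX$.*

*Proof.* By independence,
$$
\mathbb EX\cdot\mathbb E\frac1{b+X}\le\sum_i\mathbb E\frac{X_i}{b+X-X_i}\le1,
$$
since $b+X-X_i\ge X$. ∎

### B. Analysis via dummy users

In this subsection $K_t=w_t$. Then $L=0$, $\kappa\le V$, and $A(1)=nI(\sigma(1);z_2,\dots,z_n\mid z_1)$.

Let $Q$ be the distribution with $\mu$-density $q=\max_tw_t/V$. It satisfies $P_t\le VQ$ and $\frac1{nV}\le q\le\frac1V$. Add $k$ *dummy users*, each of whom always sends an independent sample from $Q$, and set $K_u=q$ for each dummy $u$. The view $(U,Y)$ now includes the dummies and their messages, while $S$ contains only the real active users. Write $A_k$ and $G_k$ for the resulting $A$ and $G$, and put $m=\lfloor V\rfloor$.

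We first show that $m$ dummies remove at least half of the score.

**Lemma 3.** *For every $\rho$, $A_0\le2(A_0-A_m)$.*

*Proof.* Work in the model with $k$ dummies, and let $u$ be a new dummy. For $x\in\mathbb Y$, define
$$
g_t(x)=\mathbb E\Big[\mathbf 1_{t\in S}\log\frac{\pi_{U,Y}(t,y_t)}{\pi_{U+u,Y+x}(t,y_t)}\Big].
$$
Given the view, the message of $t$ has law $\pi_{U,Y}(t,\cdot)$. Thus $g_t\ge0$ by Gibbs' inequality, and so
$$
A_k-A_{k+1}=\sum_t\int g_t\,dQ\ge\frac1V\sum_t\int g_t\,dP_t=\frac{A_k-B}V,
$$
where
$$
B=\sum_t\int\mathbb E\big[\mathbf 1_{t\in S}\,\ell_{U+u,Y+x}(t,y_t)\big]\,P_t(dx).
$$
In the $t$-th term, $x$ and $y_t$ are independent samples from $P_t$, and exchanging them leaves the collection $Y+x$ unchanged. We may therefore replace the argument $y_t$ by $x$. Then $\log r\le r-1$ gives
$$
B=\mathbb E\int\sum_{t\in S}w_t(x)\log\frac{\rho\,\pi_{U+u,Y+x}(t,x)}{w_t(x)}\,\mu(dx)
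\le\int\mathbb E\Big[\rho-\sum_{t\in S}w_t(x)\Big]\mu(dx)=0 .
$$
Hence $A_{k+1}\le(1-1/V)A_k$, and also $A_{k+1}\le A_k$. If $A_0\ge0$, the claim follows from $(1-1/V)^m\le(\frac m{m+1})^m\le\frac12$. If $A_0<0$, it follows from $A_m\le A_0$. ∎

We next show that the amount removed is small.

**Lemma 4.** $\displaystyle\int_{1/2}^1(A_0-A_m)\frac{d\rho}\rho\le5V\log2$.

*Proof.* Fix $1\le k\le m$, and let $\delta_k=G_k-G_{k-1}$. By (1),
$$
\int_{1/2}^1(A_{k-1}-A_k)\frac{d\rho}\rho=\delta_k(1)-\delta_k(\tfrac12).
$$
Let $(U,Y)$ be the view with $k-1$ dummies, and let a new dummy $u$ send $x\sim Q$. Expanding $Z(U+u,Y+x)$ according to the user matched with $x$ gives
$$
\delta_k=\mathbb E\log\Big(kq(x)+\sum_{t\in S}w_t(x)\Lambda_t\Big),\qquad
\Lambda_t=\frac{Z(U+u-t,Y)}{Z(U,Y)} .
$$
Given $S$, the list $Y$ has density $Z(U,Y)/|U|!$. So $\Lambda_t$ is the likelihood ratio for replacing $t$ by a dummy, and $\mathbb E[\Lambda_t\mid S]\le1$. Jensen's inequality yields
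$$
\delta_k(1)\le\log(1+k/V).
$$

The two laws compared by $\Lambda_t$ arise by applying the same operation to two simpler laws. The operation adds the messages of $S-t$ and shuffles. The simpler laws are $Q^{\otimes k}$ and the shuffle of one sample from $P_t$ with $k-1$ samples from $Q$. The second has density $\frac1k\sum_i(w_t/q)(x_i)$ with respect to the first. Its $\chi^2$ divergence from the first is therefore $\operatorname{Var}_Q(w_t/q)/k\le V/k$. By data processing, $\mathbb E[1/\Lambda_t\mid S]\le1+V/k$, and hence
$$
\mathbb E[\log\Lambda_t\mid S]\ge-\log(1+V/k).
$$

Let $T=kq(x)+\sum_{t\in S}w_t(x)$. By concavity, the logarithm defining $\delta_k$ is at least $\log T+\sum_{t\in S}\frac{w_t(x)}T\log\Lambda_t$. Thus $\delta_k\ge\mathbb E\log T-\log(1+V/k)$. Since $k\le V$,
$$
T\ge\frac kV\Big(\max_tw_t(x)+\sum_{t\in S}w_t(x)\Big).
$$
For fixed $x$, Lemma 2 and Jensen's inequality give $\mathbb E\log T\ge\log(k\rho/V)$. Altogether,
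$$
\delta_k(1)-\delta_k(\tfrac12)\le\log2+2\log(1+V/k).
$$
Finally, sum over $k$ and use $\sum_{k\le m}\log(1+V/k)\le\int_0^V\log(1+V/r)\,dr=2V\log2$. ∎

*Proof of Theorem 1(a).* Lemmas 3 and 4 give $\int_{1/2}^1A_0\,d\rho/\rho\le10V\log2<6.94V$. By Lemma 1,
$$
D\le A(1)\le(3.26\cdot6.94+1.26)V<24V. \qquad∎
$$

### C. Analysis via phantom users

When $H$ is much smaller than $V$, dummies cost too much. We instead add suspects who send nothing. This requires trimming the distributions first. The following lemma is proved in Appendix B.

**Lemma 5.** *There are functions $0\le K_t\le w_t$ such that $L\le9H$, $\eta_t>0$, $K_t\le\eta_t$, and*
$$
c_t(y):=\sum_{s\ne t}K_s(y)\ge\tfrac12\quad\text{whenever }K_t(y)>0 .
$$

Fix these functions, and note that $\kappa\le L$ and $c_t\le1$. For $\theta\in[0,1]$, each user $t$ is independently in one of three states:

- active with message in $dy$, with probability $\rho K_t(y)\mu(dy)$;
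- a *phantom*, with probability $\theta\eta_t$;
- absent, with the remaining probability $a_t$.

The suspects $U$ are the active users and the phantoms. Phantoms send no message. With respect to counting measure for $U$ and $\mu^{\otimes|Y|}$ for $Y$, the view has density
$$
\frac{\rho^{|Y|}\,\theta^{|U|-|Y|}}{|Y|!}\,Z(U,Y)\prod_{v\notin U}a_v. \tag{4}
$$
Write $A(\rho,\theta)$ and $G(\rho,\theta)$ for the resulting $A$ and $G$. Both are polynomials in $\theta$, and $\theta=0$ is the subsampled model.

**Lemma 6.** *For every $\rho$, $A(\rho,0)\le3\big(A(\rho,0)-A(\rho,1)\big)+8L$.*

*Proof.* Increasing $\theta$ turns absent users into phantoms, so
$$
-\frac{\partial A}{\partial\theta}=\sum_s\eta_s\,\mathbb E_{-s}\sum_{y\in Y}\sum_{t\in U}\pi_{U,Y}(t,y)\log\frac{\pi_{U,Y}(t,y)}{\pi_{U+s,Y}(t,y)} .
$$
Each innermost sum is nonnegative by Gibbs' inequality. Hence $A$ is nonincreasing in $\theta$, and we may replace $\eta_s$ by the smaller weight $K_s(y)$. This gives $-\partial A/\partial\theta\ge B_1-B_2$, where
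$$
B_1=\sum_s\mathbb E_{-s}\sum_{t\in S}K_s(y_t)\,\ell_{U,Y}(t,y_t),\qquad
B_2=\sum_s\mathbb E_{-s}\sum_{t\in S}K_s(y_t)\,\ell_{U+s,Y}(t,y_t).
$$

*Upper bound on $B_2$.* Writing out the message of $t$ gives
$$
B_2=\rho\sum_{s\ne t}\int K_s(x)K_t(x)\,\mathbb E_{-s,-t}\,\ell_{U+s+t,Y+x}(t,x)\,\mu(dx).
$$
The weight is symmetric in $s$ and $t$, so we may equally regard $s$ as the sender of $x$ and $t$ as the added suspect. Therefore
$$
B_2=\sum_t\mathbb E_{-t}\sum_{y\in Y}K_t(y)\log\frac{\rho\,\pi_{U+t,Y}(t,y)}{K_t(y)}
\le\rho\sum_t\Big(1-\int K_tc_t\,d\mu\Big).
$$
Let $c=\sum_tK_t$. Since $c^2\ge2c-1$, we have $\sum_t\int K_tc_t\,d\mu=\int c^2d\mu-\kappa\ge n-2L-\kappa$. Hence $B_2\le3L$.

*Lower bound on $B_1$.* Fix $s$ in the full model. Condition on the view formed by the other users, and on the state and message of $s$. The sender of each of the other messages then follows the posterior computed without $s$. By Gibbs' inequality, replacing this posterior inside the logarithm by the one for the full view can only decrease the $s$-th term of $B_1$. Summing over $s$,
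$$
B_1\ge\mathbb E\sum_{t\in S}c_t(y_t)\,\ell_{U,Y}(t,y_t)=\frac A2+\mathbb E\sum_{t\in S}\varphi_t(y_t)\,\ell_{U,Y}(t,y_t),
$$
where $\varphi_t=c_t-\frac12$ lies in $[0,\frac12]$ wherever $K_t>0$.

Now use $\ell\ge1-K_t/(\rho\pi_{U,Y})$, and condition on the view in the second term. The last expectation is at least
$$
\rho\sum_t\int\varphi_tK_t\,d\mu-\frac1\rho\,\mathbb E\sum_{t\in U}\sum_{y\in Y}\varphi_t(y)K_t(y)
=\sum_t\int\varphi_tK_t\big(\rho-K_t-\Pr[t\in U]\,c_t\big)\,d\mu .
$$
The equality separates $t$'s own message from the others. Since $K_t\le\eta_t$ and $\Pr[t\in U]\le\rho+\eta_t$, this is at least $-L$.

We have shown that $-\partial A/\partial\theta\ge A/2-4L\ge A(\rho,1)/2-4L$. Integrating over $\theta$ gives $A(\rho,1)\le2(A(\rho,0)-A(\rho,1))+8L$, which is equivalent to the claim. ∎

To bound the amount removed by the phantoms, we need a correlation inequality of Heilmann–Lieb type [20]. Appendix C gives the standard switching proof.

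**Lemma 7.** *For $u\in U$ and $t\notin U$,*
$$
Z(U+t,Y)\,Z(U-u,Y)\le Z(U,Y)\,Z(U+t-u,Y).
$$

**Lemma 8.** $\displaystyle\int_{1/2}^1\big(A(\rho,0)-A(\rho,1)\big)\frac{d\rho}\rho\le L\log100$.

*Proof.* By (1), the integral equals $\int_0^1\big(\partial_\theta G(1,\theta)-\partial_\theta G(\frac12,\theta)\big)\,d\theta$. Expanding $Z(U+s,Y)$ according to the message matched with $s$, if any, gives
$$
\partial_\theta G=\sum_s\eta_s\,\mathbb E_{-s}\log\Big(\eta_s+\sum_{y\in Y}K_s(y)b_y\Big),\qquad b_y=\frac{Z(U,Y-y)}{Z(U,Y)} .
$$

*Upper bound at $\rho=1$.* Integrate $\sum_yK_s(y)b_y$ against the density (4). The factor $Z(U,Y)$ cancels. The $|Y|$ equal terms then combine to $\rho/\theta$ times $K_s(y)$ times the density of $(U,Y-y)$. Hence the expectation is at most $\rho/\theta$, and
$$
\partial_\theta G(1,\theta)\le L\log(1+1/\theta).
$$

*Lower bound at $\rho=\frac12$.* Let $r_u(U,Y)=\eta_uZ(U-u,Y)/Z(U,Y)$ for $u\in U$, and $r_u(U,Y)=0$ otherwise. This is the posterior probability that $u$ is a phantom, and $\sum_ur_u=|U|-|Y|$. By Lemma 7, adding a suspect $t$ decreases no $r_u$, and it increases their sum by exactly 1. Since $K_u\le\eta_u$,
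$$
\frac{Z(U+t,Y+x)}{Z(U+t,Y)}=\sum_u\frac{K_u(x)}{\eta_u}\,r_u(U+t,Y)\le1+\sum_u\frac{K_u(x)}{\eta_u}\,r_u(U,Y).
$$
Under $\mathbb E_{-s,-t}$, each $r_u(U,Y)$ has mean at most $\theta\eta_u$, so the right side has mean at most 2. The left side is $1/b_x$ when $t$ is active with message $x$. Summing over $t\ne s$ and integrating over $x$, we obtain
$$
\mathbb E_{-s}\Big[\eta_s+\sum_{y\in Y}\frac{K_s(y)}{b_y}\Big]\le\eta_s+2\rho\int K_sc_s\,d\mu\le1. \tag{5}
$$

Let $T=\eta_s+\sum_{y\in Y}K_s(y)$. The users contribute independent terms in $[0,\eta_s]$ to this sum, with total mean $\rho\int K_sc_s\,d\mu\ge(1-\eta_s)/4$. By Lemma 2,
$$
\mathbb E_{-s}[1/T]\le\min\Big\{\frac1{\eta_s},\frac4{1-\eta_s}\Big\}\le5. \tag{6}
$$
The Cauchy–Schwarz inequality gives
$$
\Big(\eta_s+\sum_yK_s(y)b_y\Big)\Big(\eta_s+\sum_y\frac{K_s(y)}{b_y}\Big)\ge T^2 .
$$
Taking logarithms and applying Jensen's inequality to (5) and (6), we get $\partial_\theta G(\frac12,\theta)\ge-2L\log5$. The claim follows because $\int_0^1\log(1+1/\theta)\,d\theta=2\log2$. ∎

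*Proof of Theorem 1(b).* Lemmas 6 and 8 give
$$
\int_{1/2}^1A(\rho,0)\frac{d\rho}\rho\le(3\log100+8\log2)L<19.4L .
$$
By Lemmas 1 and 5, $D\le(3.26\cdot19.4+1.26+4)L<68.6L\le620H$. ∎

## VI. Applications to Shuffle DP

Let user $t$ hold an input $x_t$ and send $\mathcal R(x_t)$, where $\mathcal R$ is a local randomizer. The inputs may be fixed and known, or drawn independently from known priors.

**Corollary 2.**

*(a) If $\mathcal R$ is $(\varepsilon,\delta)$-locally differentially private, then $\bar\beta\le700\max\{e^\varepsilon/n,\ \delta\}$.*

*(b) If $\mathcal R(x)$ has density $p_x$, then $\gamma\le\frac{35}n\int\sup_xp_x(y)\,dy$.*

*(c) If $\mathbb Y$ is finite, then $\sum_tI(x_t;\boldsymbol z)\le25|\mathbb Y|$ for every $\mathcal R$.*

*Proof.* (a) The privacy condition is preserved by mixing over inputs, so $\int(dP_t-e^\varepsilon dP_s)_+\le\delta$ for all $s,t$. Averaging over $s$ and using convexity gives $\int(w_t-e^\varepsilon/n)_+\,d\mu\le\delta$. Hence $h_t\le\max\{e^\varepsilon/n,\delta\}$, and Theorem 2 applies.

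(b) The integral is at least $V$.

(c) Let $N_y$ be the number of messages equal to $y$. If $z_j=y$, then $\pi(t,j)=\Pr[y_t=y\mid\boldsymbol z]/N_y$. Therefore
$$
\sum_tI(y_t;\boldsymbol z)=nI(\sigma(1);z_2,\dots,z_n\mid z_1)+\sum_y\mathbb E\Big[N_y\log\frac{N_y}{\mu(y)}\Big].
$$
Since $\mathbb EN_y=\mu(y)$, each term of the last sum is at most $\operatorname{Var}(N_y)/\mu(y)\le1$. Now use Theorem 1(a), the bound $V\le|\mathbb Y|$, and data processing. ∎

Part (c) needs no local noise. It removes the factor $\log n$ from the bound given by the entropy of the histogram.

**Example VI.1.** Let $\mathcal R(x)=x+\mathcal N(0,s^2)$ for $x\in[0,1]$. This mechanism is not $\varepsilon$-differentially private for any finite $\varepsilon$, and all its messages are almost surely distinct. Thus neither the bound $e^\varepsilon/n$ of [1] nor the distinct-message bound of [7] is informative. Part (b) gives, for all inputs,
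$$
\gamma\le\frac{35}n\Big(1+\frac1{s\sqrt{2\pi}}\Big).
$$

**Example VI.2.** In database alignment, the pairs $(x_t,y_t)$ are independent, and the adversary sees the labeled $x_t$ and the shuffled $y_t$. Apply Theorem 2 conditionally on the $x_t$. For every joint law, assigning each record separately to its most likely owner achieves at least $1/35$ of the optimal expected number of correct assignments.

## VII. Conclusion

For arbitrary independent users, the average risk of each of the two re-identification attacks is determined, up to a universal constant, by an explicit single-message quantity. Reasoning by elimination can expose particular users, but it raises the expected total by only a constant factor.

We have not optimized the constants 35 and 700. Finding their best values remains open, as does characterizing the risk of an individual target in a heterogeneous population.

## Appendix

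### A. Proof of Proposition 1

Let $E=\{w_t>h_t\}$. The definition of $h_t$ says that $P_t(E)=h_t(1+\mu(E))$. The number $N$ of other messages in $E$ is independent of $y_t$ and has mean at most $\mu(E)$. By Jensen's inequality, the attack succeeds with probability at least
$$
P_t(E)\,\mathbb E\frac1{1+N}\ge\frac{P_t(E)}{1+\mu(E)}=h_t .
$$
Replacing every other user's distribution by $Q_t$ changes neither $\mu$ nor $h_t$. Hence $\beta_n(P_t,Q_t)\ge h_t$ as well.

For the upper bound, use $dP_t\le\lambda\,dQ_t+(dP_t-\lambda\,dQ_t)_+$. A target with law $Q_t$ is located with probability exactly $1/n$ by any attack, so
$$
\beta_n(P_t,Q_t)\le\frac\lambda n+\int(dP_t-\lambda\,dQ_t)_+ .
$$
We may assume $h_t\le1/3$. Take $\lambda=(n-1)h_t/(1-h_t)$, so that $dP_t-h_t\,d\mu=(1-h_t)(dP_t-\lambda\,dQ_t)$. The right side is then at most $2h_t/(1-h_t)\le3h_t$. ∎

### B. Proof of Lemma 5

Let $K_t^0=\min\{w_t,h_t\}$, so that $\int K_t^0\,d\mu=1-h_t$. Put $a=1-\sum_tK_t^0$ and $b=\max_tK_t^0$. Then $\int a\,d\mu=H$ and $\int b^2\,d\mu\le\sum_t\int(K_t^0)^2\,d\mu\le H$.

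On the set $F=\{a+b>\frac12\}$ we have $a+b^2\ge a+b-\frac14>\frac14$. Hence $\mu(F)\le8H$. Let $K_t=K_t^0$ outside $F$ and $K_t=0$ on $F$. Then $\eta_t\ge h_t>0$, $K_t\le h_t\le\eta_t$, and $L\le H+\mu(F)\le9H$. Outside $F$ we have $c_t\ge1-a-b\ge\frac12$. ∎

### C. Proof of Lemma 7

The left side is a sum over pairs $(M,M')$, where $M$ matches $Y$ into $U+t$ and $M'$ matches $Y$ into $U-u$. In the multigraph $M\cup M'$, the component of $t$ is either a single vertex or an alternating path that starts at $t$ with an edge of $M$. The path enters every later user through an edge of $M'$, so it avoids $u$.

Exchange the two matchings along this path. The first matching now avoids $t$, and the second still avoids $u$, so the new pair is counted on the right side. The map is injective because the path can be recovered from the union. It preserves the multiset of edges and the number of times each user is left unmatched, and therefore preserves the weight. ∎
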